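\documentclass[10pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\title{Hidden phases in periodic SVAR processes of order one:\\
\large Sharp sampling thresholds for causal effect identification on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

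\begin{abstract}
We consider structural vector autoregressive (SVAR) processes of order one, without instantaneous links and with independent innovations, whose coefficients and variances vary freely with period $P$. All $n$ component processes are observed once per period. Further observations may be partial and rare, so that most periodic subprocesses are never seen. The causal graph is known, and it is a random directed graph with link probability $p$, where $(\log n)/n\ll p\ll1$. To an observation of a fraction $\alpha$ of the processes we assign the window of the preceding $(2\alpha-\alpha^2/2-\varepsilon)/p$ time steps. We prove that if these windows cover the period, and polynomially many different sets are observed, then with high probability the second moments generically determine every coefficient and every variance, up to the units of the unobserved variables. The function $2\alpha-\alpha^2/2$ is optimal. In particular, with a single complete observation per period the threshold for identification is $Pp=3/2$, although the observed transition matrix alone is insufficient beyond $Pp=1$.
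\end{abstract}

\section{Introduction}
The strength of a causal relation often depends on the season, the weekday or the hour. Measurements tend to follow the same calendar: a complete inventory is taken once a year, and some quantities are also reported at the end of each quarter. The mechanisms of the remaining months then act between variables that are never measured, however long the record is.

Reiter \cite{reiter} introduced a graphical framework for periodic linear causal models with temporally incomplete observations, and asked when such observations identify the causal effects. His criterion recovers entries of the spectral density and inserts them into an instrumental process formula. It requires the target subprocess and each of its parents to be observed at least occasionally. It therefore does not apply when the observation schedule hides these subprocesses entirely.

In this paper, we show that hidden phases need not prevent identification, and we determine how many of them a typical sparse system tolerates. We study SVAR processes of order one with $n$ components, independent innovations and no instantaneous links. The graph is known and is the same in all phases, while the parameters of different phases are unrelated. Once per period all components are observed, which we call the \emph{census}. An observation of some of the components at one time point is called a \emph{survey}.

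A survey of $\alpha n$ components adds at most about $\kappa(\alpha)n^2$ degrees of freedom to the observational covariances, where
\begin{equation}\label{eq:kappa}
\kappa(\alpha):=2\alpha-\alpha^2/2 .
\end{equation}
A graph of link density $p$ introduces about $pn^2$ unknowns per time step. One survey can thus account for at most about $\kappa(\alpha)/p$ steps. Our main result (Theorem \ref{thm:main}) states that random graphs with $(\log n)/n\ll p\ll1$ attain this bound. If the corresponding windows, slightly shortened, cover the period, then generic parameters are globally identifiable up to the units of the unobserved variables. No assumption of non-Gaussianity is needed.

To illustrate, suppose there are no surveys. The census data form a VAR process whose transition matrix is the product of the $P$ coefficient matrices. This product has $n^2$ entries, too few to determine its factors once $Pp$ exceeds one. Nevertheless, identification continues up to $Pp=3/2$, and no further (Corollary \ref{cor:thresholds}). The additional information lies in the covariance of the accumulated innovations. Our proof extracts it by letting the unobserved innovations serve as instruments for the time step at which they enter.

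Section \ref{sec:prelim} fixes the model. Section \ref{sec:cov} describes the information in the observational covariances and derives the upper bound. Section \ref{sec:window} treats a single survey, and Section \ref{sec:ident} contains the main theorem. The proof of the central rank statement, Proposition \ref{prop:rigid}, occupies the two appendices.

\subsection{Related work}
The model is a special case of the $P$-stationary SVAR processes of \cite{reiter}, which extends the process graph approach of \cite{partII}. Structural periodic autoregressions with complete observations are studied in \cite{dzikowski}. Most other work on incomplete observations assumes constant coefficients. Anderson et al.\ \cite{anderson} prove generic identifiability from second moments when some component is observed at every step. Gong et al.\ \cite{gong} and Tank et al.\ \cite{tank} use non-Gaussian innovations, and Mlikota \cite{mlikota} describes the identified set of a subsampled scalar autoregression. In those models, a longer gap brings no new unknowns. In ours, every hidden step brings a new coefficient matrix.

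Recovering sparse factors from their product is a related problem. Uniqueness is known for the $\log_2n$ factors of a butterfly matrix \cite{zheng}, recovery of certain random sparse factors is known up to depth about $n^{1/6}$ \cite{neyshabur}, and general criteria are given in \cite{malgouyres}. A rank test for local identifiability of networks with unmeasured nodes appears in \cite{legat}. Our range includes depths at which the product does not determine its factors, and surveys at which most of the product is not observed.

Three general ideas in our proofs are borrowed. Expressing a perturbation by infinitesimal changes of the state basis follows Glover and Willems \cite{glover}. Proving maximal rank by successive specializations is familiar from polynomial interpolation \cite{alexander}. Passing from local to global uniqueness by comparing the tangent spaces of two preimages is used for tensor decompositions \cite{chiantini} and in rigidity theory \cite{connelly}.

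\subsection{Basic notation}
We write $[a,b]$ for an interval of integers. Throughout, $V$ is a set with $n$ elements, and $e_v$ are the unit vectors of $\C^V$. For $U\subseteq V$, we regard $\C^U$ as a coordinate subspace of $\C^V$. The submatrix of $A$ with rows $I$ and columns $J$ is $[A]_{I,J}$. A property of the points of a vector space is \emph{generic} if it holds outside a proper algebraic subset. It then holds at Lebesgue almost every real point. We often use \emph{semicontinuity}: if the coefficients of a homogeneous linear system depend polynomially on parameters, then the generic dimension of its solution space is at most the dimension at any particular parameter value.

\section{Preliminaries}\label{sec:prelim}
\subsection{Directed graphs}
Let $G=(V,D)$ be a directed graph without self-links. Since every process may depend on its own past, we use the closed neighbourhoods
\[
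\pa[v]:=\{v\}\cup\{u\mid u\to v\},\qquad \ch[u]:=\{u\}\cup\{v\mid u\to v\}.
\]
The matrices compatible with $G$ form the space
\[
\cE:=\{A\in\C^{V\times V}\mid A_{v,u}=0\text{ unless }u\in\pa[v]\},\qquad \dim\cE=|D|+n .
\]
It is closed under left and right multiplication by diagonal matrices.

In the random graph $\mathsf D(n,p)$, each link is present independently with probability $p=p(n)$. For random graphs we always assume
\begin{equation}\label{eq:p}
p\to0,\qquad np/\log n\to\infty .
\end{equation}
An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\subsection{$P$-stationary SVAR processes of order one}
We consider the $P$-stationary solution of
\begin{equation}\label{eq:model}
\X(t)=A_t\X(t-1)+\eta(t),\qquad t\in\Z .
\end{equation}
The variables $\eta_v(t)$ are centered and mutually independent, and $\eta(t)$ has the positive diagonal covariance matrix $\Omega_t$. The real matrices $A_t\in\cE$ and $\Omega_t$ are $P$-periodic in $t$, and $A_P\cdots A_1$ has spectral radius less than one. The \emph{parameter} is $\theta=(A_t,\Omega_t\mid t\in[1,P])$.

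An \emph{observational structure} is a $P$-periodic sequence of possibly empty sets $O_t\subseteq V$ with $O_0=O_P=V$. The variable $\X_v(t)$ is observed if and only if $v\in O_t$. Two parameters are \emph{equivalent} if they give the same covariances between all observed variables.

The units of an unobserved variable cannot be inferred. Let $H_t$ be a $P$-periodic sequence of invertible diagonal matrices with $(H_t)_{v,v}=1$ for $v\in O_t$. The \emph{rescaling}
\[
(A_t,\Omega_t)\longmapsto(H_tA_tH_{t-1}^{-1},\,H_t\Omega_tH_t)
\]
replaces $\X(t)$ by $H_t\X(t)$ and yields an equivalent parameter.

\begin{definition}[Identifiability]
The model is \emph{generically identifiable} under $(O_t)$ if, for almost every $\theta$, all parameters equivalent to $\theta$ are rescalings of $\theta$.
\end{definition}

\section{The information in the observational covariances}\label{sec:cov}
Assume that the $A_t$ are invertible, as they generically are. For $0\le r\le t\le P$, define
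\begin{align*}
N_{r,t}&:=A_t\cdots A_{r+1},& Q_{r,t}&:=\sum_{r<k\le t}N_{k,t}\Omega_kN_{k,t}^\top,\\
B_{r,t}&:=[N_{r,t}]_{O_t,V},& C_{r,t}&:=[N_{r,t}^{-1}Q_{r,t}]_{V,O_t}.
\end{align*}
Since $Q_{0,t}=Q_{r,t}+N_{r,t}Q_{0,r}N_{r,t}^\top$, we have
\begin{equation}\label{eq:shift}
B_{0,t}=B_{r,t}N_{0,r},\qquad N_{0,r}C_{0,t}=C_{r,t}+Q_{0,r}B_{r,t}^\top .
\end{equation}

\begin{lemma}\label{lem:data}
Let $\theta$ have invertible $A_t$. A parameter $\theta'$ is equivalent to $\theta$ if and only if its $A_t'$ are invertible and it gives the same pairs $(B_{0,t},C_{0,t})$ for all $t\in[1,P]$.
\end{lemma}
\begin{proof}
For $t\in[1,P]$, write $\X(t)=N_{0,t}\X(0)+\zeta(t)$. The residual $\zeta(t)$ is uncorrelated with the process up to time $0$, and $\X(0)$ has a positive definite covariance matrix. Regression on $\X(0)$ therefore determines every $B_{0,t}$, including $B_{0,P}=N_{0,P}$, and the covariances of the observed residuals. In particular, invertibility is preserved under equivalence. For $t\le t'$,
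\[
\operatorname{Cov}\big(\zeta_{O_{t'}}(t'),\zeta_{O_t}(t)\big)=[N_{t,t'}Q_{0,t}]_{O_{t'},O_t}=B_{0,t'}C_{0,t}.
\]
Taking $t'=P$ determines $C_{0,t}$. Conversely, the pairs determine these regression coefficients and residual covariances. Residuals of different periods are uncorrelated, and $(\X(kP))_{k\in\Z}$ is the stable autoregression driven by the residuals at the census. Hence the pairs determine all observational covariances.
\end{proof}

The following obstruction holds for every graph. Put $K(m):=2nm-\binom m2$.

\begin{proposition}[Necessary condition]\label{prop:count}
Suppose that for some $0\le r<r'\le P$,
\[
(r'-r)\dim\cE>K(n)+\sum_{r<t<r'}K(|O_t|).
\]
Then almost every parameter is equivalent to one that is not a rescaling of it.
\end{proposition}
\begin{proof}
Vary only the $(r'-r)(\dim\cE+n)$ coordinates belonging to the times $[r+1,r']$. By \eqref{eq:shift} and Lemma \ref{lem:data}, they affect the observational covariances only through $(N_{r,r'},Q_{r,r'})$ and the pairs $(B_{r,t},C_{r,t})$ with $r<t<r'$. The former lies in a space of dimension $n^2+\binom{n+1}2=K(n)$. The matrix $B_{r,t}$ has full row rank and $B_{r,t}C_{r,t}$ is symmetric, so this pair lies in a manifold of dimension $K(|O_t|)$.

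The map to these quantities has locally constant rank at almost every point. There, its fibre is locally a manifold of dimension greater than $(r'-r)n$, consisting of equivalent parameters. A rescaling that stays in the fibre preserves the variances at all other times, so $H_t$ has diagonal entries $\pm1$ at those times. Such rescalings form a set of dimension at most $(r'-r)n$.
\end{proof}

\section{The window of a single survey}\label{sec:window}
\subsection{Rigid windows}
A \emph{window} $(R,O)$ consists of a length $R\ge1$ and a set $O\subseteq V$ observed at its end. Its parameter is $\vartheta=(\Omega_0,A_1,\Omega_1,\dots,A_R,\Omega_R)$, with invertible $A_t\in\cE$ and arbitrary complex diagonal $\Omega_t$. We set
\[
M_t:=A_R\cdots A_{t+1},\qquad Q:=\sum_{t=0}^RM_t\Omega_tM_t^\top,\qquad
F(\vartheta):=\big([M_0]_{O,V},\,[M_0^{-1}Q]_{V,O}\big).
\]
These formulas also make sense for arbitrary invertible $A_t$ and symmetric $\Omega_t$. Consider a first-order variation $\dot A_t$, $\dot\Omega_t=\Delta_t$ in this larger space. Put $x_t:=\dot N_{0,t}N_{0,t}^{-1}$, so that $x_0=0$ and $\dot A_t=x_tA_t-A_tx_{t-1}$.

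\begin{lemma}\label{lem:linear}
The variation satisfies $\dot F=0$ if and only if
\begin{gather}
[x_R]_{O,V}=0,\label{eq:rows}\\
\sum_{t=0}^RM_t(\Delta_t-x_t\Omega_t-\Omega_tx_t^\top)M_t^\top c=0\quad\text{for all }c\in\C^O.\label{eq:noise}
\end{gather}
\end{lemma}
\begin{proof}
The first component of $\dot F$ is $[x_RM_0]_{O,V}$, which gives \eqref{eq:rows}. Let $Q_0=\Omega_0$ and $Q_t=A_tQ_{t-1}A_t^\top+\Omega_t$, so that $Q_R=Q$. Differentiation shows that $S_t:=\dot Q_t-x_tQ_t-Q_tx_t^\top$ satisfies
\[
S_0=\Delta_0,\qquad S_t=A_tS_{t-1}A_t^\top+\Delta_t-x_t\Omega_t-\Omega_tx_t^\top .
\]
Thus the matrix in \eqref{eq:noise} is $S_R$. The second component of $\dot F$ is $M_0^{-1}[\dot Q-x_RQ]_{V,O}$. Under \eqref{eq:rows}, it equals $M_0^{-1}[S_R]_{V,O}$.
\end{proof}

For global uniqueness, we must allow the variation to leave the model at one initial variable.

\begin{definition}[Rigid window]\label{def:rigid}
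The window $(R,O)$ is \emph{rigid} if the following holds for every $j\in V$ and generic $\vartheta$. Let $\Delta_1,\dots,\Delta_R$ be diagonal, let $\Delta_0$ be a diagonal matrix plus $e_jf^\top+fe_j^\top$ for some $f\in\C^V$, and let $x_0=0$ and
\begin{equation}\label{eq:pattern}
x_1A_1\in\cE+\C^Ve_j^\top,\qquad x_tA_t-A_tx_{t-1}\in\cE\quad(t\in[2,R]).
\end{equation}
If \eqref{eq:rows} and \eqref{eq:noise} hold, then all $x_t$ are diagonal and $\Delta_0=0$.
\end{definition}

\begin{proposition}\label{prop:rigid}
Fix $\varepsilon,\beta>0$ and assume \eqref{eq:p}. For each $n$, let $\mathcal O$ be a non-random family of at most $n^\beta$ subsets of $V$. With high probability, $G\sim\mathsf D(n,p)$ is such that every window $(R,O)$ with $O\in\mathcal O$ and $pR\le\kappa(|O|/n)-\varepsilon$ is rigid.
\end{proposition}

The proof is given in Appendices \ref{app:layout} and \ref{app:rigid}. Its plan is as follows. By semicontinuity, we may choose a convenient parameter. We switch off all innovations except those of about $np$ processes per time step, using almost all of the $\alpha n$ surveyed processes in turn. We also let earlier innovations dominate later ones. Equation \eqref{eq:noise} then splits into one test per time step. That test determines the effects on all processes whose innovations have not yet been used, which amounts to about $(\alpha-\alpha^2/2)n^2$ coefficients in total. Equation \eqref{eq:rows} determines up to about $\alpha n^2$ further coefficients. A small reserved part of the survey determines the variances.

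\subsection{From rigidity to uniqueness}
\begin{proposition}\label{prop:unique}
Suppose that $|\ch[u]|\ge2$ for all $u$, and that $\pa[u]\not\subseteq\pa[v]$ for all $u\ne v$. Let $(R,O)$ be rigid and let $\vartheta$ be generic. If $F(\vartheta')=F(\vartheta)$, then $\Omega_0'=\Omega_0$ and $A_1'A_1^{-1}$ is diagonal.
\end{proposition}
\begin{proof}
Let $\mathcal X$ be the Zariski closure of the image of $F$. By generic smoothness, $(B,C):=F(\vartheta)$ is a smooth point of $\mathcal X$, and $dF_\vartheta$ maps onto the tangent space there. Hence the image of $dF_{\vartheta'}$ is contained in the image of $dF_\vartheta$.

Fix $i\in V$ and $j\in\pa[i]$. Put $b:=(A_1')^{-1}e_i$ and $y:=be_j^\top$. At $\vartheta'$, the variation $\dot A_1'=e_ie_j^\top=A_1'y$ stays in the model. It gives $\dot M_0'=M_0'y$ and $\dot Q'=M_0'(y\Omega_0'+\Omega_0'y^\top)M_0'^\top$, hence
\[
\dot F=\big(By,\ -yC+(y\Omega_0'+\Omega_0'y^\top)B^\top\big).
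\]
By the same computation, this vector is produced at $\vartheta$ by
\[
\dot A_1=A_1be_j^\top,\qquad \dot\Omega_0=(\Omega_0'-\Omega_0)_{j,j}\,(be_j^\top+e_jb^\top).
\]
By the first paragraph, it is also produced at $\vartheta$ by a variation within the model. The difference of these two variations has $\dot F=0$ and is of the form allowed in Definition \ref{def:rigid}. Rigidity gives
\begin{equation}\label{eq:compare}
A_1be_j^\top\in\cE,\qquad (\Omega_0'-\Omega_0)_{j,j}\,(be_j^\top+e_jb^\top)\text{ is diagonal}.
\end{equation}

The first statement holds for all $j\in\pa[i]$. So $A_1(A_1')^{-1}e_i$ is supported on $\{v\mid\pa[i]\subseteq\pa[v]\}=\{i\}$, and $A_1(A_1')^{-1}$ is diagonal. For a given $j$, there are at least two choices of $i\in\ch[j]$, and at most one of them makes $b$ a multiple of $e_j$. The second statement in \eqref{eq:compare} now gives $(\Omega_0'-\Omega_0)_{j,j}=0$.
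\end{proof}

\section{Identification with hidden phases}\label{sec:ident}
\begin{question}
How rare and how partial can the observations be, if the effects in all $P$ phases are to remain identifiable?
\end{question}

\begin{theorem}\label{thm:main}
Fix $\varepsilon,\beta>0$ and assume \eqref{eq:p}. For each $n$, let $P$ be any period, and let $(O_t)$ be a non-random observational structure, with $O_P=V$ and at most $n^\beta$ distinct sets. Put $\alpha_t=|O_t|/n$. With high probability, the model \eqref{eq:model} on $G\sim\mathsf D(n,p)$ has the following properties.
\begin{enumerate}
\item[(a)] Suppose that for every $r\in[0,P-1]$ there is a $t\in[r+1,P]$ with
\[
p(t-r)\le\kappa(\alpha_t)-\varepsilon .
\]
Then the model is generically identifiable. Moreover, every rational function of $\theta$ that is invariant under rescalings is a rational function of the observational covariances.
\item[(b)] Suppose that for some $0\le r<r'\le P$,
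\[
p(r'-r)\ge(1+\varepsilon)\Big(\frac32+\sum_{r<t<r'}\kappa(\alpha_t)\Big).
\]
Then almost every parameter is equivalent to one that is not a rescaling of it.
\end{enumerate}
\end{theorem}

We first explain what part (a) provides. The probability refers to the graph, and for each good graph the exceptional parameters form a null set. The competing parameter is arbitrary, so the uniqueness is global. The invariant functions include the product of the coefficients along any directed path between two observed variables, even if all its inner vertices are hidden. The link functions of \cite{reiter} between observed subprocesses are generating functions of such products, so they are identified. For every link $u\to v$ and every phase, observed or not, the squared standardized effect $(A_t)_{v,u}^2(\Omega_{t-1})_{u,u}/(\Omega_t)_{v,v}$ is identified as well.

\begin{proof}[Proof of Theorem \ref{thm:main}]
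(a) For $u\ne v$, the probability of $\pa[u]\subseteq\pa[v]$ is at most $(1-p(1-p))^{n-2}$, and the probability of $|\ch[u]|=1$ is $(1-p)^{n-1}$. So with high probability, $G$ satisfies the graphical assumptions of Proposition \ref{prop:unique} and the conclusion of Proposition \ref{prop:rigid}. Fix such a graph.

We work over $\C$. Let $\theta$ be generic, and let $\theta'$ have invertible $A_t'$ and the same pairs $(B_{0,t},C_{0,t})$. Rescalings preserve these pairs. We show by induction on $r\in[0,P]$ that, after rescaling $\theta'$,
\[
A_k'=A_k\quad(1\le k\le r),\qquad\Omega_k'=\Omega_k\quad(1\le k<r).
\]
This is vacuous for $r=0$. Assume it for some $r<P$, and choose $t$ as in the hypothesis, so that the window $(t-r,O_t)$ is rigid.

If $r\ge1$, then $N_{0,r}$ and $Q_{0,r}-\Omega_r=A_rQ_{0,r-1}A_r^\top$ agree for the two parameters. By \eqref{eq:shift}, so does
\[
\big(B_{r,t},\,C_{r,t}+\Omega_rB_{r,t}^\top\big)=F(\Omega_r,A_{r+1},\Omega_{r+1},\dots,A_t,\Omega_t).
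\]
If $r=0$, the same holds after inserting one common generic diagonal matrix as the first argument of $F$. Proposition \ref{prop:unique} gives $A_{r+1}'=HA_{r+1}$ with $H$ diagonal, and $\Omega_r'=\Omega_r$ if $r\ge1$. As $B_{0,r+1}$ agrees for the two parameters, $H$ equals one on $O_{r+1}$. A rescaling at time $r+1$ removes $H$ and completes the step.

For $r=P$, only $\Omega_P$ remains, and it is determined by $Q_{0,P}=B_{0,P}C_{0,P}$. Lemma \ref{lem:data} now gives generic identifiability. An invariant rational function is constant on the generic complex fibres of $\theta\mapsto(B_{0,t},C_{0,t})_t$. In characteristic zero, it is therefore a rational function of these pairs. The pairs are rational in the observational covariances by the proof of Lemma \ref{lem:data}.

(b) With high probability, $\dim\cE=(1+o(1))pn^2$. Furthermore,
\[
K(m)=n^2\kappa(m/n)+m/2\le(1+1/n)\,n^2\kappa(m/n)\qquad(0\le m\le n),
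\]
and $\kappa(1)=3/2$. So Proposition \ref{prop:count} applies for large $n$.
\end{proof}

The two parts of the theorem match for the following designs.

\begin{corollary}[Sharp thresholds]\label{cor:thresholds}
In the setting of Theorem \ref{thm:main}, the following hold with high probability.
\begin{enumerate}
\item[(i)] If only the census is observed, then the model is generically identifiable for $Pp\le3/2-\varepsilon$, and it is not for $Pp\ge3/2+\varepsilon$.
\item[(ii)] Fix $\alpha\in(0,1]$. Suppose that $R$ divides $P$, that $P/R\to\infty$, and that between censuses $\lceil\alpha n\rceil$ processes are observed at every $R$-th step. Then the model is generically identifiable for $Rp\le\kappa(\alpha)-\varepsilon$, and it is not for $Rp\ge\kappa(\alpha)+\varepsilon$.
\item[(iii)] Fix $a_1,\dots,a_k\in(0,1]$, let $P>k$, and put $\tau:=3/2+\sum_i\kappa(a_i)$. Allow $k$ surveys per period, of sizes $\lceil a_in\rceil$. If $Pp\le\tau-\varepsilon$, then they can be placed at distinct times so that the model is generically identifiable. If $Pp\ge\tau+\varepsilon$, then no placement achieves this.
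\end{enumerate}
\end{corollary}
\begin{proof}
The negative statements follow from part (b) with $r=0$, $r'=P$ and a smaller $\varepsilon$. That part uses only the number of links, so it covers all placements simultaneously. The positive statements in (i) and (ii) follow from part (a), since $\kappa$ is increasing on $[0,1]$. For (iii), put $a_{k+1}=1$ and take a small fixed $\varepsilon'>0$. As $p\to0$, the period can be split into $k+1$ non-empty intervals of lengths at most $(\kappa(a_i)-\varepsilon')/p$. Place the observations at their right ends and apply part (a).
\end{proof}

\begin{example}
Suppose only the census is observed and $Pp\to1.4$. Up to rescaling, the coefficient matrices have about $1.4n^2$ free entries, so their product $N_{0,P}$ leaves at least about $0.4n^2$ dimensions undetermined. By Corollary \ref{cor:thresholds}(i), the covariance $Q_{0,P}$ generically removes all of them, even though the $Pn$ innovation variances are unknown too.
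\end{example}

\begin{example}
Let $d=np$, which is asymptotically the average number of parents. At the threshold in Corollary \ref{cor:thresholds}(ii), the average number of measurements per time step is asymptotic to $d/(2-\alpha/2)$. So the required sampling rate is governed by the degree, and not by the number of processes. It is $2d/3$ for complete observations and approaches $d/2$ for small and frequent surveys.
\end{example}

\section{Discussion}
\subsection{Summary}
We studied periodic SVAR processes of order one in which most subprocesses are never observed. On a known sparse random graph, with independent innovations and one census per period, a survey of a fraction $\alpha$ of the processes accounts for asymptotically $(2\alpha-\alpha^2/2)/p$ time steps. This equals the bound obtained by counting covariances. It gives sharp thresholds for census data alone, for long runs of equally spaced surveys, and for optimally placed surveys.

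\subsection{Future work}
The two conditions of Theorem \ref{thm:main} do not match for every observational structure. Part (a) does not let several small surveys jointly account for one long gap, and it makes no use of surveys of $o(n)$ processes. It would also be useful to remove the census and to allow instantaneous links, higher lags or bounded degrees. Finally, our results concern population covariances. They provide neither an efficient algorithm nor a bound on the number of periods needed for estimation.

\appendix
\section{Regarding the random graph}\label{app:layout}
Put $\delta=\varepsilon/10$, $d=np$, $q=\lceil(1+\delta)d\rceil$ and $k=\lceil2/\delta\rceil$. Fix $O^*\in\mathcal O$ with $|O^*|=\alpha n$, a length $R\ge1$ with $pR\le\kappa(\alpha)-\varepsilon$, a vertex $j\in V$, and a vertex $j'\in O^*\setminus\{j\}$. Then $\alpha>5\delta$ and $R\le3/(2p)=o(n)$. All estimates below are uniform in these choices, and $n$ is large.

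\subsection{Nested sets of processes}
Order $O^*\setminus\{j\}$, starting with $j'$. We define initial segments $Z_t$ and $U_t$ of this order. They do not depend on $G$.

Let $Z_0=\{j'\}\cup W$, where $W$ is the union of consecutive blocks $W_0,\dots,W_k$ with $|W_0|=\lceil\delta n/2\rceil$ and $|W_i|=\lfloor\delta n/(2k)\rfloor$ for $i\ge1$. Thus $|Z_0|=\delta n+O(1)$, and every block has more than $2R$ elements. Put $s=\lfloor(\alpha-3\delta)n/q\rfloor\ge1$. For $t\in[1,R]$, let $Z_t=Z_{t-1}\cup Y_t$, where $Y_t$ consists of the next $q$ elements if $t\le s$ or $t=R$, and is empty otherwise. Then $|Z_R|\le(\alpha-\delta)n$. Finally, set
\[
T_t:=\begin{cases}Z_t&t\le s,\\V&t>s,\end{cases}\qquad
U_1:=Z_1,\qquad |U_t|:=|U_{t-1}|+\lceil p|T_{t-1}|+\delta d\rceil .
\]

\begin{lemma}\label{lem:budget}
For all $t\in[1,R]$, we have $U_t\subseteq Z_t$.
\end{lemma}
\begin{proof}
The increments of $|U_t|$ are at most $q$, which settles $t\le s$. If $R>s$, it suffices to show $|U_R|\le|Z_s|$. We have $|Z_s|=(\alpha-2\delta)n+o(n)$ and $sp\ge\alpha-4\delta$. Comparison with an integral gives $q\sum_{t=1}^{s-1}|Z_t|\le(\alpha n)^2/2$, and $p\le q/n$. Hence
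\begin{align*}
|U_R|/n&\le\delta+\alpha^2/2+(R-s)p+\delta pR+o(1)\\
&\le\delta+\alpha^2/2+(2\alpha-\alpha^2/2-10\delta)-(\alpha-4\delta)+3\delta/2+o(1)\\
&=\alpha-7\delta/2+o(1).\qedhere
\end{align*}
\end{proof}

We will choose $A_t$ in the coordinate subspace $\cA_t\subseteq\cE$ defined by
\begin{equation}\label{eq:family}
A_t\C^{Z_{t-1}}\subseteq\C^{Z_t},\qquad\text{and also}\quad A_1e_j\in\C^{Z_1}\quad\text{if }t=1 .
\end{equation}
These conditions do not restrict the rows in $Z_t$. For $t\ge2$, the identity matrix lies in $\cA_t$.

\subsection{Cycles and matchings}
\begin{lemma}\label{lem:layout}
The following hold with probability $1-n^{-\omega(1)}$.
\begin{enumerate}
\item[(G1)] Each $W_i$ is spanned by a directed cycle. Each $u\in V\setminus W$ has children $a(u)\in W_{i(u)}$, with $i(u)\ge1$, and $b(u)\in W_0$, such that $u\mapsto(i(u),b(u))$ is injective.
\item[(G2)] A generic $A\in\cA_t$ is invertible. If $Y_t\ne\emptyset$ and $l\notin Z_t$, then its submatrix with rows $V\setminus(Y_t\cup\{l\})$ and columns $V\setminus(\pa[l]\cup\{j\})$ has independent rows.
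\item[(G3)] For $t\ge2$, $u\in V$ and generic $A\in\cA_t$, the submatrix with rows $U_t\setminus\ch[u]$ and columns $\big(U_{t-1}\cup(\ch[u]\cap T_{t-1})\big)\setminus\{u\}$ has independent columns.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three facts, each polynomially many times.

First, by Chernoff's inequality, a given vertex has at most $p|S|+\delta d/3$ closed neighbours of either kind in a given set $S$, with failure probability $n^{-\omega(1)}$.

Second, consider an $m'\times m$ array whose positions are independently available with probability at least $p$, where $m'\le m\le n$ and $m\ge\delta n/4$. With failure probability $n^{-\omega(1)}$, it has a matching of size $m'$. Indeed, add random rows to make the array square. By K\"onig's theorem, failure produces an unavailable $i\times(m+1-i)$ block for some $i$, which has probability at most $2\sum_{i\ge1}n^{2i}e^{-pim/2}$. A matching implies that the generic matrix on the available positions has full rank.

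Third, for every $\beta'$ there is a constant $K'$ such that $\mathsf D(m,p)$ with $p\ge K'(\log m)/m$ has a directed Hamilton cycle with probability $1-O(m^{-\beta'})$; see Angluin and Valiant \cite{angluin}.

(G1) The third fact gives the cycles. Split $V\setminus W$ into $k$ fixed groups of size at most $|W_0|$, and let $i(u)$ be the group of $u$. Match each group to children in $W_0$, which defines $b$. The probability that $u$ has no child in $W_{i(u)}$ is $n^{-\omega(1)}$.

(G2) Condition on the links into $l$, and put $J=V\setminus(\pa[l]\cup\{j\})$. By the first fact, $|J|\ge n-q$. The rows split into $I_1=V\setminus(Z_t\cup\{l\})$ and $I_2=Z_{t-1}$, with $|I_1|+|I_2|=n-q-1$. Since $|J\setminus Z_{t-1}|\ge n-|Z_t|$, we can choose $J_1\subseteq J\setminus Z_{t-1}$ of size $|I_1|$. Match $I_1$ to $J_1$, and $I_2$ into $J\setminus J_1$. These positions are allowed by \eqref{eq:family} and are independent of the conditioning.

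Invertibility needs proof only for $t=1$. Match the rows $V\setminus Z_1$ to a fixed set of equally many columns outside $Z_0\cup\{j\}$, and the rows $Z_1$ to the remaining columns.

(G3) Condition on the links out of $u$. By the first fact and $pq=o(d)$,
\[
|\ch[u]\cap(T_{t-1}\setminus U_{t-1})|+|\ch[u]\cap U_t|\le p(|T_{t-1}|+q)+2\delta d/3\le|U_t|-|U_{t-1}|.
\]
So there are at least as many rows as columns. The column $u$ is excluded, and the rows lie in $Z_t$ by Lemma \ref{lem:budget}. The second fact applies to the transposed array.
\end{proof}

There are polynomially many choices of $(O^*,R,j,j')$. So with high probability, (G1)--(G3) hold for all of them, and every $j$ has a child in every relevant set $O^*\setminus\{j\}$. We fix such a graph.

\section{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}
Fix $O^*$, $R$ and $j$. Choose a child $j'\in O^*\setminus\{j\}$ of $j$, and use the notation of Appendix \ref{app:layout}. We only use the equations \eqref{eq:rows} and \eqref{eq:noise} for the smaller set $O:=Z_R\subseteq O^*$. In the next two lemmas, generic means generic in $\cA_1\times\dots\times\cA_R$.

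\subsection{Separating the variances}
To a node $(u,t)\in V\times[0,R]$, we attach the linear form $\mu_{u,t}(c):=c^\top M_te_u$ on $\C^O$. These forms satisfy
\begin{equation}\label{eq:mu}
\mu_{u,t-1}=\sum_v(A_t)_{v,u}\,\mu_{v,t}.
\end{equation}
The \emph{sources} are $(j,0)$ and the nodes $(z,t)$ with $z\in Y_t$. A node is \emph{ordinary} if it is neither a source nor of the form $(u,R)$ with $u\notin O$.

\begin{lemma}\label{lem:variances}
Generically, the forms of the sources are linearly independent. On their common kernel $L\subseteq\C^O$, the squares of the forms of the ordinary nodes are linearly independent.
\end{lemma}
\begin{proof}
The two statements together define a Zariski open condition, so one example suffices. Its matrices need not be invertible.

For $w\in W$, write $w+1,w+2,\dots$ for the successors on the cycle from (G1). Let column $w$ of every $A_t$ be $e_w+\gamma e_{w+1}$ if $w\in W_0$, and $e_w+e_{w+1}$ otherwise. For $\gamma\ne0$, the form $\mu_{w,t}$ involves exactly the coordinates $c_w,\dots,c_{w+R-t}$. For $u\notin W$ and $t\in[1,R]$, put $g_{u,t}:=\mu_{a(u),t}+\mu_{b(u),t}$. We claim that for some $\gamma\neq0$, the quadratic forms
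\begin{equation}\label{eq:squares}
\mu_{w,t}^2\quad(w\in W,\ t\in[0,R]),\qquad g_{u,t}^2\quad(u\notin W,\ t\in[1,R])
\end{equation}
are independent on $\C^W$.

The cycles are longer than $2R$. Hence the monomial $c_wc_{w+R-t}$ occurs in $\mu_{w,t}^2$ and in no other $\mu_{w',t'}^2$ with $t'\ge t$. So the first family is independent. Modulo this family, $g_{u,t}^2$ equals $2\mu_{a(u),t}\mu_{b(u),t}$. Its monomials join two different blocks and do not occur in the first family. For $\gamma=0$, these products are $2c_{b(u)}\mu_{a(u),t}$. Different $u$ then involve disjoint sets of monomials by (G1), and for fixed $u$ the supports grow strictly as $t$ decreases. So the products are independent for $\gamma=0$, and hence for some $\gamma\ne0$. This proves the claim.

Next, connect the sources to the survey by the disjoint paths
\[
(j,0)\to(j',1)\to\dots\to(j',R),\qquad (z,t)\to(z,t+1)\to\dots\to(z,R)\quad(z\in Y_t).
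\]
Their endpoints exhaust $(O\setminus W)\times\{R\}$. Let $\rho\ne0$ and $u\notin W$. If $(u,t-1)\to(u',t)$ is a step of one of these paths, let column $u$ of $A_t$ be $\rho^{-1}(e_{u'}-e_{a(u)}-e_{b(u)})$. Otherwise, let it be $e_{a(u)}+e_{b(u)}$. These matrices lie in $\cA_t$. By \eqref{eq:mu}, the two cases give
\[
\mu_{u',t}=g_{u,t}+\rho\,\mu_{u,t-1}\qquad\text{and}\qquad\mu_{u,t-1}=g_{u,t},
\]
respectively. So the form of a source is a non-zero multiple of the coordinate at the end of its path, plus a form on $\C^W$. These forms are independent, and $L$ projects isomorphically onto $\C^W$.

Use this projection to identify $L$ with $\C^W$. As $\rho\to0$, the forms of the ordinary nodes outside $W\times[0,R]$ converge to forms $g_{u,t}$ with pairwise distinct indices $(u,t)$. The independence of \eqref{eq:squares} gives the second statement for small $\rho\ne0$.
\end{proof}

\subsection{Using the observed rows}
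Call a sequence $(x_1,\dots,x_t)$ of matrices \emph{confined} if every $x_r$ has zero diagonal and zero rows outside $T_r$, and $x_rA_r-A_rx_{r-1}\in\cE$ for $r\in[2,t]$.

\begin{lemma}\label{lem:rows}
Generically, every confined sequence $(x_1,\dots,x_t)$ with $[x_t]_{U_t,V}=0$ satisfies $x_1=\dots=x_{t-1}=0$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=1$ being vacuous. Let $t\ge2$. Write $U=U_t$, $U'=U_{t-1}$ and $T=T_{t-1}$, and let $\pi$ be the coordinate projection onto $\C^{U'}$. The hypothesis implies $[A_tx_{t-1}]_{U,V}\in[\cE]_{U,V}$. We show that generically the only confined sequence $(x_1,\dots,x_{t-1})$ with this property is zero. By semicontinuity, one choice of the matrices suffices.

\emph{An auxiliary system.} Fix a generic $A\in\cA_t$. Since $U'\subseteq U$ and the diagonal entries are free, $[A]_{U,U'}$ has independent columns. Let $\Gamma\subseteq\C^U$ be their span. Put $\hat A=A_{t-1}$ if $t\ge3$, and $\hat A=I$ if $t=2$. Consider the pairs $(E,E')$, where $E\in[\cE]_{U,V}$ and $E'\in\cE$ has zero rows outside $T\setminus U'$, such that
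\begin{equation}\label{eq:aux}
\text{all columns of }E\hat A+[A]_{U,V}E'\text{ lie in }\Gamma .
\end{equation}
Every diagonal matrix $H$ supported on $T$ gives a solution
\begin{equation}\label{eq:trivial}
E=[AH]_{U,V},\qquad E'=-(I-\pi)H\hat A .
\end{equation}
For invertible $\hat A$, these solutions form a space of dimension $|T|$. We claim that generically there are no others.

It suffices to bound the dimension by $|T|$ at $\hat A=I$. There the system splits into its columns. Column $u$ is a linear relation between a vector supported on $\ch[u]$ and the columns of $[A]_{U,V}$ indexed by $U'\cup(\ch[u]\cap T)$. Restrict this relation to the rows $U\setminus\ch[u]$. By (G3), all coefficients with index other than $u$ vanish. The solution is thus determined by the coefficient with index $u$, which is present only if $u\in T$. This proves the claim.

\emph{Choice of $A_t$.} Fix generic earlier matrices, and let $\cL$ be the space of last terms of confined sequences $(x_1,\dots,x_{t-1})$. Write $\cL=\cL^0\oplus\cL^1$ with $\cL^0=\{x\in\cL\mid\pi x=0\}$. For $x^0\in\cL^0$, the matrix $x^0\hat A$ lies in $\cE$ and has zero rows outside $T\setminus U'$. For $t\ge3$, this holds because the induction hypothesis gives $x_{t-2}=0$. For $t=2$, it holds because $T_1=U_1$ forces $\cL^0=0$.

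For a scalar $\sigma$, put $A^\sigma:=A(\pi+\sigma(I-\pi))\in\cA_t$, and define
\[
\Phi_\sigma:\cL\to\C^{U\times V}/[\cE]_{U,V},\qquad x^0+x^1\mapsto[Ax^0+A^\sigma x^1]_{U,V}.
\]
We show that $\Phi_0$ is injective. Suppose that $E+[Ax^0+A\pi x^1]_{U,V}=0$ with $E\in[\cE]_{U,V}$. Then $(E,x^0\hat A)$ solves \eqref{eq:aux}, so it has the form \eqref{eq:trivial}. Thus $x^0=-(I-\pi)H$. As $x^0$ has zero diagonal, $x^0=0$ and $H=\pi H$. The equation becomes $[A\pi(H+x^1)]_{U,V}=0$, which gives $\pi x^1=-H$. As $x^1$ has zero diagonal, $\pi x^1=0$, and so $x^1\in\cL^0\cap\cL^1=0$.

Hence $\Phi_\sigma$ is injective for some $\sigma\ne0$. Since $Ax^0+A^\sigma x^1=A^\sigma(\sigma^{-1}x^0+x^1)$, the choice $A_t=A^\sigma$ forces $x_{t-1}=0$. The earlier terms then vanish by the induction hypothesis.
\end{proof}

\subsection{Using the innovations as instruments}
\begin{proof}[Proof of Proposition \ref{prop:rigid}]
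Consider a solution of \eqref{eq:rows}, \eqref{eq:noise} and \eqref{eq:pattern}. Let $H_t$ be the diagonal part of $x_t$. Replacing $(x_t,\Delta_t)$ by $(x_t-H_t,\Delta_t-2H_t\Omega_t)$ preserves the equations and does not change $\Delta_0$. The entries of $\Delta_R$ outside $O$ do not enter the equations. So we may assume that all $x_t$ have zero diagonal and that $\Delta_R$ is supported on $O$. It suffices to show that this normalized system generically has only the zero solution. Its coefficients are polynomial in $\vartheta$, so one parameter with this property is enough.

Choose invertible $A_t\in\cA_t$ for which (G2) and Lemmas \ref{lem:variances} and \ref{lem:rows} hold. Let $\Omega_0=0$. For $t\ge1$, let $\Omega_t$ have the diagonal entries $\lambda^t$ on $Y_t$ and zero elsewhere, with $\lambda\ne0$ to be chosen. For $z\in Y_t$, write
\[
t(z):=t,\qquad h_z:=M_te_z,\qquad\xi_z:=M_tx_te_z,\qquad\nu_z:=(\Delta_t)_{z,z}.
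\]
Absorb the $(j,j)$ entry of the diagonal summand of $\Delta_0$ into $f$, and put $h_0:=M_0e_j$ and $g:=M_0f$.

\emph{Step 1: the ordinary variances.} Take $c\in L$ and multiply \eqref{eq:noise} by $c^\top$. Every term containing $h_0$ or some $h_z$ vanishes. What remains is a linear relation between the squares in Lemma \ref{lem:variances}. So the variations of the variances at all ordinary nodes are zero, and \eqref{eq:noise} reduces to
\begin{equation}\label{eq:reduced}
\Big(h_0g^\top+gh_0^\top+\sum_z\nu_zh_zh_z^\top-\sum_z\lambda^{t(z)}(\xi_zh_z^\top+h_z\xi_z^\top)\Big)c=0\qquad(c\in\C^O).
\end{equation}

\emph{Step 2: one test per source.} By Lemma \ref{lem:variances}, there are vectors $c_0,c_z\in\C^O$ dual to the vectors $h_0,h_z$. They do not depend on $\lambda$. By \eqref{eq:family}, for $t\ge1$ the space $M_t\C^{Z_t}$ contains $h_0$ and all $h_{z'}$ with $t(z')\le t$. Insert $c=c_z$ in \eqref{eq:reduced}, where $z\in Y_t$, and divide by $\lambda^t$. This gives
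\begin{equation}\label{eq:test}
\xi_z+\sum_{z':\,t(z')>t}\lambda^{t(z')-t}(\xi_{z'}^\top c_z)\,h_{z'}\in M_t\C^{Z_t}.
\end{equation}
The conditions \eqref{eq:rows}, \eqref{eq:pattern} and \eqref{eq:test} form a linear system in the zero-diagonal matrices $x_1,\dots,x_R$ alone. Its coefficients are polynomial in $\lambda$.

\emph{Step 3: this system has only the zero solution at $\lambda=0$.} There, \eqref{eq:test} says that $x_te_z\in\C^{Z_t}$ for $z\in Y_t$. We claim:
\begin{quote}
If $Y_t\ne\emptyset$ and $x_{t-1}$ has zero rows outside $Z_{t-1}$, then $x_t$ has zero rows outside $Z_t$.
\end{quote}
Indeed, let $l\notin Z_t$, and let $y^\top$ be row $l$ of $x_t$. Then $y$ vanishes on $Y_t\cup\{l\}$. Row $l$ of $A_tx_{t-1}$ is zero by \eqref{eq:family}, so $y^\top A_t$ is supported on $\pa[l]\cup\{j\}$ by \eqref{eq:pattern}. Now (G2) gives $y=0$.

Starting from $x_0=0$, the claim applies successively to all $t\le\min(s,R)$. So $(x_1,\dots,x_R)$ is confined. Since $U_R\subseteq O$, equation \eqref{eq:rows} and Lemma \ref{lem:rows} give $x_1=\dots=x_{R-1}=0$. The claim for $t=R$ shows that the rows of $x_R$ outside $Z_R=O$ vanish. The other rows vanish by \eqref{eq:rows}.

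\emph{Step 4: conclusion.} By Step 3, we can fix $\lambda\ne0$ for which the system of Step 2 has only the zero solution. For this $\lambda$, every solution of the normalized system has $x_t=0$ for all $t$, so all $\xi_z$ vanish. Inserting $c=c_0$ in \eqref{eq:reduced} gives $g+(g^\top c_0)h_0=0$. Multiplying by $c_0^\top$ yields $g^\top c_0=0$, hence $g=0$ and $f=0$. Finally, inserting $c=c_z$ gives $\nu_z=0$. Together with Step 1, all $\Delta_t$ vanish.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alexander} J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4 (1995), 201--222.
\bibitem{anderson} B.~D.~O. Anderson, M.~Deistler, E.~Felsenstein, B.~Funovits, L.~Koelbl and M.~Zamani. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. \emph{Econometric Theory} 32 (2016), 793--826.
\bibitem{angluin} D.~Angluin and L.~G. Valiant. Fast probabilistic algorithms for Hamiltonian circuits and matchings. \emph{J. Comput. System Sci.} 18 (1979), 155--193.
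\bibitem{chiantini} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354 (2002), 151--178.
\bibitem{connelly} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.} 33 (2005), 549--563.
\bibitem{dzikowski} D.~Dzikowski and C.~Jentsch. Structural periodic vector autoregressions. arXiv:2401.14545.
\bibitem{glover} K.~Glover and J.~C. Willems. Parametrizations of linear dynamical systems: canonical forms and identifiability. \emph{IEEE Trans. Automat. Control} 19 (1974), 640--646.
\bibitem{gong} M.~Gong, K.~Zhang, B.~Sch\"olkopf, D.~Tao and P.~Geiger. Discovering temporal causal relations from subsampled data. \emph{Proc. ICML}, 2015.
\bibitem{legat} A.~Legat and J.~M. Hendrickx. Local network identifiability with partial excitation and measurement. arXiv:2010.04538.
\bibitem{malgouyres} F.~Malgouyres and J.~Landsberg. Multilinear compressive sensing and an application to convolutional linear networks. arXiv:1703.08044.
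\bibitem{mlikota} M.~Mlikota. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224.
\bibitem{neyshabur} B.~Neyshabur and R.~Panigrahy. Sparse matrix factorization. arXiv:1311.3315.
\bibitem{reiter} N.-D. Reiter. $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252.
\bibitem{partII} N.-D. Reiter, J.~Wahl, A.~Gerhardus and J.~Runge. Causal inference on process graphs, part II: causal structure and effect identification. arXiv:2406.17422.
\bibitem{tank} A.~Tank, E.~B. Fox and A.~Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. \emph{Biometrika} 106 (2019), 433--452.
\bibitem{zheng} L.~Zheng, E.~Riccietti and R.~Gribonval. Efficient identification of butterfly sparse matrix factorizations. arXiv:2110.01230.
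\end{thebibliography}
\end{document}
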